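\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title[A Short Proof of a Reachability Criterion for Non-Linear Filters]{A Short Proof of the Demirci--Y\"uksel Reachability Criterion for Unique Ergodicity of Non-Linear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a hidden Markov model with a compact metric state space and a Polish observation space. Suppose either that the transition kernel is Lipschitz in total variation, or that it is a strict Wasserstein contraction and the observation channel is Lipschitz in total variation. Demirci and Y\"uksel proved that if the filter has a topologically reachable state, then it is uniquely ergodic, and that its law converges weakly when this state is also aperiodic. We give a short proof of the full theorem, based on an invariant class of convex functions and a maximum principle.
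\end{abstract}

\maketitle

\section{Introduction}
For hidden Markov models on a compact state space that satisfy one of two Lipschitz conditions, Demirci and Y\"uksel \cite{DY} derived unique ergodicity of the filter from the existence of one reachable filter state. We reprove their theorem in two short steps. First, the filter kernel preserves a class of uniformly Lipschitz convex functions; this is checked on a single update from a single prior. Second, in the aperiodic case, the asymptotic discrepancy between two initial filter states is largest when both equal the reachable state, and there it is zero. The general case reduces to the aperiodic one.

\section{Notation and preliminaries}
For a metric space $S$, write $\PP(S)$ for its Borel probability measures and $C(S)$ for its bounded continuous real functions. We use the notation $\langle\mu,g\rangle=\int g\,d\mu$ and, for a stochastic kernel $P$,
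\[
Pg(s)=\int g(u)\,P(du\mid s),\qquad \mu P=\int P(\cdot\mid s)\,\mu(ds).
\]
The supremum norm is $\norm{g}_\infty$, the Lipschitz constant is $\norm{g}_L$, and $\N=\{1,2,\dots\}$. The total variation and Wasserstein distances are the following suprema over Borel functions:
\begin{equation}\label{metrics}
\norm{\mu-\mu'}_{TV}=\sup_{\norm{g}_\infty\le1}\langle\mu-\mu',g\rangle,
\qquad
W_1(\mu,\mu')=\sup_{\norm{g}_L\le1}\langle\mu-\mu',g\rangle .
\end{equation}

The hidden process $(X_n)_{n\ge0}$ is a Markov chain with kernel $\T$ on a compact metric space $(\X,d)$. Given this chain, the observations $Y_n$ are independent, with laws $\Q(\cdot\mid X_n)$ on a Polish space $\Y$. The filter process
\[
Z_n=\Pr(X_n\in\cdot\mid Y_0,\dots,Y_n)
\]
takes values in $\Z=\PP(\X)$. This space is compact in the weak topology, which $W_1$ metrizes.

The filter process is a Markov chain whose kernel $\eta$ is described as follows. For $z\in\Z$, let $E_z$ denote expectation for a pair $(X,Y)$ with law $(z\T)(dx)\,\Q(dy\mid x)$, and let $F(z,y)$ be the conditional law of $X$ given $Y=y$. Then
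\begin{equation}\label{eta}
\eta f(z)=E_z\big[f(F(z,Y))\big].
\end{equation}
The filter is \emph{uniquely ergodic} if exactly one $\nu\in\PP(\Z)$ satisfies $\nu\eta=\nu$.

We use two classical theorems about a compact metric space $S$.
\begin{itemize}
\item \emph{Stone--Weierstrass, lattice form} \cite{Stone}. A linear subspace of $C(S)$ that contains the constants, separates points and is closed under $f\mapsto|f|$ is uniformly dense.
\item \emph{Krylov--Bogoliubov} \cite[Theorem 7.2.3]{HL}. A Markov kernel on $S$ that maps $C(S)$ into itself has an invariant probability measure.
\end{itemize}

\subsection{Literature Review}
The uniqueness question goes back to Blackwell \cite{Blackwell}. Finite models were treated by Kaijser \cite{K75} and by Kochman and Reeds \cite{KR}, and countable models by Kaijser \cite{K11} and by Chigansky and van Handel \cite{CvH}. Kochman and Reeds prove that the iterates of the filter kernel are equicontinuous, and then invoke the theorem of Meyn and Tweedie on equicontinuous chains with a reachable state \cite[Theorem 18.4.4]{MT}. The theory of such chains originates with Jamison \cite{Jamison} and Rosenblatt \cite{Rosenblatt}.

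The closest work is that of Demirci and Y\"uksel \cite{DY}, whose proof has the same two stages. (i) They compare two filters with different priors along $n$ observations, and control the difference by a measurable selection of optimal test functions \cite[Lemma 7]{DY}. (ii) They obtain uniqueness from ergodic decomposition and the ergodic theorem. They then obtain convergence by a separate argument, adapted from \cite{MT}, which studies subsequential limits first on the support of the invariant measure and then off it \cite[Theorem 5]{DY}. Stage (ii) could be replaced by a citation of \cite{MT}, but the same work would then be done there.

We keep the two stages and simplify both. In (i), one application of the tower property replaces the comparison of two filters. In (ii), one maximum principle gives both conclusions, with no ergodic theorem, ergodic decomposition or extraction of limit functions. We do not recover the explicit bounded-Lipschitz estimate of \cite[Lemma 7]{DY}, which the theorem does not need.

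The devices we use have earlier sources. That a Bayesian update preserves suprema of linear functionals is the observation of Smallwood and Sondik \cite{SS} in partially observed control; Laschos, Obermayer, Shen and Stannat \cite{LOSS} develop it on Wasserstein space. Convex test functions entered the ergodic theory of filters with Kunita \cite{Kunita}; see also \cite[Section 12]{K11} and \cite{CvH}. The density of their differences is a standard step in Choquet theory \cite{Phelps}. The elementary bound $\theta(r+\gamma)$ in the proof of Lemma~\ref{invariant} also appears in \cite{DY}. Running two independent copies of a chain is Doeblin's coupling idea, used for filters in \cite{K11,K13} and for Feller processes in \cite{LW}. The maximum principle and the passage to a lazy chain are familiar from finite Markov chains. Our contribution is the short proof obtained by combining these devices.

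\section{Main Result}
The hypotheses are those of \cite{DY}.

\begin{assumption}\label{A1}
For some $\alpha\ge0$ and all $x,x'\in\X$,
\[
\norm{\T(\cdot\mid x)-\T(\cdot\mid x')}_{TV}\le\alpha\,d(x,x').
\]
\end{assumption}

\begin{assumption}\label{A2}
For some $\theta\in(0,1)$, some $\gamma\ge0$ and all $x,x'\in\X$,
\[
W_1\big(\T(\cdot\mid x),\T(\cdot\mid x')\big)\le\theta\,d(x,x'),
\qquad
\norm{\Q(\cdot\mid x)-\Q(\cdot\mid x')}_{TV}\le\gamma\,d(x,x').
\]
\end{assumption}

\begin{definition}
Let $P$ be a Markov kernel on a metric space $S$. We call $z^*\in S$ \emph{topologically reachable} if $\sum_{k\ge1}P^k(O\mid z)>0$ for all $z\in S$ and all open $O\ni z^*$. We call it \emph{topologically aperiodic} if each open $O\ni z^*$ satisfies $P^k(O\mid z^*)>0$ for all sufficiently large $k$.
\end{definition}

\begin{theorem}[{Demirci and Y\"uksel \cite[Theorem 1]{DY}}]\label{main}
Let $\X$ be compact metric and $\Y$ Polish, and let Assumption~\ref{A1} or Assumption~\ref{A2} hold. If $\eta$ has a topologically reachable state $z^*$, then it has exactly one invariant probability measure $\nu$. If $z^*$ is also topologically aperiodic, then $\lambda\eta^n\to\nu$ weakly for every $\lambda\in\PP(\Z)$. In particular, in that case the law of $Z_n$ tends weakly to $\nu$ for every law of $X_0$.
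\end{theorem}

\section{Proof of the Main Theorem}

For $r\ge0$, let
\[
\G_r=\{g\in C(\X):\norm{g}_\infty\le1,\ \norm{g}_L\le r\},
\qquad
\F_r=\Big\{z\mapsto\sup_{g\in A}\langle z,g\rangle:\ \emptyset\ne A\subset\G_r\Big\}.
\]
By \eqref{metrics}, every member of $\F_r$ is $r$-Lipschitz on $(\Z,W_1)$. Put $r_0=\alpha$ when working under Assumption~\ref{A1}, and $r_0=\theta\gamma/(1-\theta)$ when working under Assumption~\ref{A2}.

\begin{lemma}\label{invariant}
Under either assumption, $\eta$ maps $\F_r$ into itself for every $r\ge r_0$.
\end{lemma}

\begin{proof}
Let $f\in\F_r$. Since $C(\X)$ is separable, there is a sequence $g_i\in\G_r$ with $f(z)=\sup_{i\in\N}\langle z,g_i\rangle$ for all $z$. For a Borel map $a:\Y\to\N$, set
\[
w_a(x)=\int g_{a(y)}(x)\,\Q(dy\mid x).
\]
This is a Borel function with $\norm{w_a}_\infty\le1$. By \eqref{eta}, for every $z\in\Z$,
\begin{equation}\label{dual}
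\eta f(z)
=\sup_a E_z\big[\langle F(z,Y),g_{a(Y)}\rangle\big]
=\sup_a E_z\big[g_{a(Y)}(X)\big]
=\sup_a\,\langle z,\T w_a\rangle .
\end{equation}
In the first equality, ``$\ge$'' is immediate. For ``$\le$'', let $\varepsilon>0$ and take for $a(y)$ the least $i$ with $\langle F(z,y),g_i\rangle>f(F(z,y))-\varepsilon$. The second equality follows by conditioning on $Y$, and the third by conditioning on $X$.

By \eqref{dual}, it suffices to show that $\T w_a\in\G_r$. Clearly $\norm{\T w_a}_\infty\le1$. Under Assumption~\ref{A1}, $\norm{\T w_a}_L\le\alpha\norm{w_a}_\infty\le r$. Under Assumption~\ref{A2},
\[
|w_a(x)-w_a(x')|
\le\int|g_{a(y)}(x)-g_{a(y)}(x')|\,\Q(dy\mid x)+\norm{\Q(\cdot\mid x)-\Q(\cdot\mid x')}_{TV},
\]
so $\norm{w_a}_L\le r+\gamma$ and $\norm{\T w_a}_L\le\theta(r+\gamma)\le r$.
\end{proof}

\begin{definition}
A Markov kernel $P$ on a compact metric space $S$ defines an \emph{e-chain} if $\{P^nf:n\ge0\}$ is equicontinuous for every $f\in C(S)$.
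\end{definition}

\begin{theorem}\label{echain}
Under Assumption~\ref{A1} or Assumption~\ref{A2}, the kernel $\eta$ defines an e-chain on $\Z$.
\end{theorem}

\begin{proof}
Let $\F$ consist of the functions $z\mapsto\max_{g\in A}\langle z,g\rangle$, where $A$ is a nonempty finite set of Lipschitz functions on $\X$. Each $f\in\F$ has a positive multiple in some $\F_r$ with $r\ge r_0$, so $\{\eta^nf\}$ is equicontinuous by Lemma~\ref{invariant}. The same then holds for every $f\in\F-\F$.

The class $\F$ is closed under sums, positive multiples and maxima. Hence $\F-\F$ is a linear space, and it is closed under absolute values because $|f-f'|=2\max(f,f')-(f+f')$. It contains $z\mapsto\langle z,g\rangle$ for every Lipschitz $g$, so it contains the constants and separates points. By the Stone--Weierstrass theorem it is dense in $C(\Z)$. Finally, equicontinuity of the iterates passes to uniform limits, since $\norm{\eta^nf-\eta^nf'}_\infty\le\norm{f-f'}_\infty$ for all $n$.
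\end{proof}

The next statement is known from \cite[Theorem 18.4.4]{MT}. We prove it directly.

\begin{theorem}\label{abstract}
Let $P$ define an e-chain on a compact metric space $S$, with a topologically reachable state $z^*$. Then $P$ has exactly one invariant probability measure $\nu$. If $z^*$ is also topologically aperiodic, then $\lambda P^n\to\nu$ weakly for every $\lambda\in\PP(S)$.
\end{theorem}

\begin{proof}
The Krylov--Bogoliubov theorem provides an invariant probability measure $\nu$.

\emph{The aperiodic case.} Fix $f\in C(S)$ and define
\[
D(z,z')=\limsup_{n\to\infty}|P^nf(z)-P^nf(z')|.
\]
By equicontinuity, $D$ is continuous on $S\times S$, so the set $M$ where it attains its maximum is nonempty and compact. Writing $P^{n+k}f=P^k(P^nf)$ and applying the reverse Fatou lemma to integrands bounded by $2\norm{f}_\infty$, we get
\[
D(z,z')\le\iint D(u,u')\,P^k(du\mid z)\,P^k(du'\mid z'),\qquad k\in\N.
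\]
If $(z,z')\in M$, the product measure on the right must therefore be concentrated on $M$. Thus, for open sets $O$ and $O'$,
\begin{equation}\label{max}
(z,z')\in M,\quad P^k(O\mid z)\,P^k(O'\mid z')>0
\quad\Longrightarrow\quad M\cap(O\times O')\ne\emptyset .
\end{equation}

We apply \eqref{max} twice. First, take $O'=S$. By reachability, the projection of $M$ on the first coordinate meets every open $O\ni z^*$. This projection is compact, so $(z^*,v)\in M$ for some $v\in S$.

Second, given an open $O\ni z^*$, use aperiodicity to choose $K$ with $P^k(O\mid z^*)>0$ for all $k\ge K$. By reachability,
\[
\sum_{k>K}P^k(O\mid v)=\int\sum_{j\ge1}P^j(O\mid u)\,P^K(du\mid v)>0.
\]
So some $k$ satisfies $P^k(O\mid z^*)\,P^k(O\mid v)>0$, and $M$ meets $O\times O$ by \eqref{max}. As $O$ is arbitrary and $M$ is closed, $(z^*,z^*)\in M$. Hence
\[
\max D=D(z^*,z^*)=0 .
\]
For any $\lambda\in\PP(S)$, invariance of $\nu$ and dominated convergence now give
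\[
\langle\lambda P^n,f\rangle-\langle\nu,f\rangle
=\iint\big(P^nf(z)-P^nf(z')\big)\,\lambda(dz)\,\nu(dz')\longrightarrow0 .
\]
Thus $\lambda P^n\to\nu$ weakly. In particular, every invariant $\lambda$ equals $\nu$.

\emph{The general case.} Let $I$ be the identity kernel. The lazy kernel $R=(I+P)/2$ has the same invariant measures as $P$. It defines an e-chain, because $R^nf=2^{-n}\sum_{j=0}^n\binom njP^jf$ is a convex combination of the functions $P^jf$. For every open $O\ni z^*$, every $z\in S$ and every $k\in\N$,
\[
R^k(O\mid z)\ge2^{-k}P^k(O\mid z),\qquad R^k(O\mid z^*)\ge2^{-k}.
\]
So $z^*$ is topologically reachable and aperiodic for $R$, and the first case gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{echain}, we may apply Theorem~\ref{abstract} with $S=\Z$ and $P=\eta$. For the last assertion, take $\lambda$ to be the law of $Z_0$.
\end{proof}

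\begin{thebibliography}{99}

\bibitem{Blackwell}
D.~Blackwell, \emph{The entropy of functions of finite-state Markov chains}, Transactions of the First Prague Conference on Information Theory, Statistical Decision Functions, Random Processes, Prague, 1957, 13--20.

\bibitem{CvH}
P.~Chigansky and R.~van Handel, \emph{A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains}, Ann. Appl. Probab. \textbf{20} (2010), 2318--2345.

\bibitem{DY}
Y.~E.~Demirci and S.~Y\"uksel, \emph{Unique ergodicity of non-linear filters via reachability and uniform weak continuity}, arXiv:2307.15764. Numbering refers to the version with this title.

\bibitem{HL}
O.~Hern\'andez-Lerma and J.~B.~Lasserre, \emph{Markov Chains and Invariant Probabilities}, Birkh\"auser, Basel, 2003.

\bibitem{Jamison}
B.~Jamison, \emph{Asymptotic behavior of successive iterates of continuous functions under a Markov operator}, J. Math. Anal. Appl. \textbf{9} (1964), 203--214.

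\bibitem{K75}
T.~Kaijser, \emph{A limit theorem for partially observed Markov chains}, Ann. Probab. \textbf{3} (1975), 677--696.

\bibitem{K11}
T.~Kaijser, \emph{On Markov chains induced by partitioned transition probability matrices}, Acta Math. Sin. (Engl. Ser.) \textbf{27} (2011), 441--476; arXiv:0907.4502.

\bibitem{K13}
T.~Kaijser, \emph{Convergence in distribution for filtering processes associated to hidden Markov models with densities}, arXiv:1305.5797.

\bibitem{KR}
F.~Kochman and J.~Reeds, \emph{A simple proof of Kaijser's unique ergodicity result for hidden Markov $\alpha$-chains}, Ann. Appl. Probab. \textbf{16} (2006), 1805--1815.

\bibitem{Kunita}
H.~Kunita, \emph{Asymptotic behavior of the nonlinear filtering errors of Markov processes}, J. Multivariate Anal. \textbf{1} (1971), 365--393.

\bibitem{LOSS}
V.~Laschos, K.~Obermayer, Y.~Shen and W.~Stannat, \emph{A Fenchel--Moreau--Rockafellar type theorem on the Kantorovich--Wasserstein space with applications in partially observable Markov decision processes}, arXiv:1603.02882.

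\bibitem{LW}
Z.~Liu and J.~Wan, \emph{Asymptotic stability and mean ergodicity of Feller processes on Polish spaces}, arXiv:2511.13404.

\bibitem{MT}
S.~P.~Meyn and R.~L.~Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, London, 1993.

\bibitem{Phelps}
R.~R.~Phelps, \emph{Lectures on Choquet's Theorem}, 2nd ed., Lecture Notes in Mathematics 1757, Springer, Berlin, 2001.

\bibitem{Rosenblatt}
M.~Rosenblatt, \emph{Equicontinuous Markov operators}, Teor. Veroyatnost. i Primenen. \textbf{9} (1964), 205--222.

\bibitem{SS}
R.~D.~Smallwood and E.~J.~Sondik, \emph{The optimal control of partially observable Markov processes over a finite horizon}, Oper. Res. \textbf{21} (1973), 1071--1088.

\bibitem{Stone}
M.~H.~Stone, \emph{The generalized Weierstrass approximation theorem}, Math. Mag. \textbf{21} (1948), 167--184 and 237--254.

\end{thebibliography}

\end{document}
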